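# High-Accuracy Solutions to the Semidefinite Programming Relaxation of MaxCut in $\tilde O(n^{2.7}\log(1/\epsilon))$ Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point methods solve the semidefinite relaxation of MaxCut on $n$ vertices to accuracy $\epsilon$ in $\tilde O(n^{3.5}\log(1/\epsilon))$ operations with classical matrix multiplication, and in $\tilde O(n^{2.872}\log(1/\epsilon))$ operations with fast matrix multiplication. We give a randomized algorithm that lowers these exponents to $3.25$ and $2.7$, respectively, in exact real arithmetic. It returns strictly feasible primal and dual solutions, so no repair is needed before rounding. The same bounds hold for every semidefinite program of order $n$ whose constraint matrices are linearly independent and have $O(n)$ nonzero entries in total, given a well-centered starting point. This covers the basic relaxations of Max2Sat and Max3Sat with a linear number of clauses. The algorithm takes long steps along the central path. Each step is found from inexact solutions to primal and dual subproblems whose gradients are linear up to a correction of low rank.

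*Key words:* semidefinite programming, interior point methods, approximation algorithms, MaxCut, Max2Sat, Max3Sat

## 1. Introduction

The algorithm of Goemans and Williamson [1] finds a cut of expected weight at least $0.878$ times the optimum, in any graph with nonnegative edge weights. Its most expensive step is the solution of a semidefinite program (SDP). Interior point methods [2, 3, 4] reach accuracy $\epsilon$ in $O(\sqrt n\log(n/\epsilon))$ iterations, and each iteration factors dense $n\times n$ matrices. First order and bundle methods [5, 6, 7] have cheaper iterations, but their worst-case bounds are polynomial in $1/\epsilon$.

Lee and Mitchell [8] were motivated by the cost of interior point methods. They showed how to repair an inexact solution, and bounded the resulting loss in terms of the duality gap and the most negative eigenvalue. In this paper we ask whether an accurate and exactly feasible solution really requires $\sqrt n$ dense factorizations. We show that it does not.

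We write the primal and dual problems as

$$\max_X\ C\bullet X\quad\text{subject to}\quad \mathbf AX=b,\quad X\succeq0, \tag{1}$$

$$\min_{y,S}\ b^Ty\quad\text{subject to}\quad \mathbf A^Ty-S=C,\quad S\succeq0. \tag{2}$$

The matrices are symmetric of order $n$, with $(\mathbf AX)_i=A^i\bullet X$ and $\mathbf A^Ty=\sum_{i=1}^m y_iA^i$. We assume that $A^1,\dots,A^m$ are linearly independent, and we let $N$ be their total number of nonzero entries. The matrix $C$ may be dense. A feasible pair $(X,S)$ has duality gap $X\bullet S$, and it is *interior* if both matrices are positive definite. For MaxCut the constraints are $X_{ii}=1$, so $m=N=n$.

Let $\omega\in(2,3]$ be any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Our main result is Theorem 4. For any integer $1\le K\le\sqrt n$, and from a well-centered starting point, it reduces the gap by a factor $\epsilon$ using $\tilde O(\sqrt{n/K}\log(1/\epsilon))$ dense factorizations. The remaining work consists of $\tilde O(\sqrt{nK}\log(1/\epsilon))$ cheaper steps, which multiply by matrices with $O(K)$ columns. When $N=O(n)$, the resulting operation counts are as follows, omitting logarithmic factors.

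| Matrix multiplication | Interior point methods | This paper |
|---|---|---|
| classical | $n^{3.5}$ | $n^{3.25}$ |
| exponent $\omega$ | $n^{\omega+1/2}$ | $n^{\omega+1/(2\omega-2)}$ |
| square and rectangular bounds of [9] | $n^{2.872}$ | $n^{2.7}$ |

To our knowledge, these are the first polynomial improvements on $n^{\omega+1/2}$ for the MaxCut relaxation with logarithmic dependence on $1/\epsilon$.

Linear programs have been accelerated by updating the Newton matrix in low rank [10]. The idea was carried to SDPs in [11, 12], giving bounds of $\sqrt n(mn^2+m^\omega+n^\omega)$ and $\sqrt n(m^2+n^4)+m^\omega+n^{2\omega}$, and to sum-of-squares programs in [13]. None of these bounds is below $n^{\omega+1/2}$ when $m=n$. Cutting plane methods [14] make about $n$ eigenvector computations and are slower still. One obstacle is that the Newton matrix for MaxCut is the Hadamard product $S^{-1}\circ S^{-1}$, so a rank-one change in $S^{-1}$ can change it in full rank. Another is that each iteration needs the diagonal of $S^{-1}$.

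Our algorithm does not update the Newton matrix. It measures distance from the central path by a function that is almost exactly quadratic on all but $O(K)$ eigenvalues of $XS$. The main step of the analysis shows that this function can always be reduced substantially by moving $X$ alone or $S$ alone, through a distance $O(K)$ in a fixed Euclidean norm. An accelerated gradient method finds such a move in $\tilde O(K)$ steps, using only the $O(K)$ exceptional eigenvectors at each step.

Several ingredients come from earlier work. Proximity functions with a steep barrier term are due to Peng, Roos and Terlaky [15]. Nesterov and Nemirovskii [16] used preconditioned gradient iterations inside a path-following method for linearly constrained quadratic problems. We also use the scaling of Nesterov and Todd [17], Nesterov's accelerated method [18], and randomized subspace iteration [19].

We count exact real arithmetic operations, comparisons, square roots and Gaussian samples. We do not analyze finite precision. The notation $\tilde O$ hides factors polynomial in $\log n$ and $\log\log(1/\epsilon)$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on symmetric matrices through their eigenvalues. We let $T(K)\ge n^2$ bound the cost of multiplying an $n\times n$ matrix by an $n\times K$ matrix, and of multiplying an $n\times K$ matrix by a $K\times n$ matrix.

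The proximity function is analyzed in §2, and the subproblems are solved in §3. The algorithm is assembled in §4 and applied to MaxCut, Max2Sat and Max3Sat in §5.

## 2. A Proximity Function for Long Steps

We assume throughout that $n$ exceeds a suitable absolute constant, since for bounded $n$ a standard interior point method gives all our bounds. Fix an integer $1\le K\le\sqrt n$. Let $q$ be the smallest power of two with $q\ge10\ln n$, and set

$$\beta:=\frac1{100q},\qquad \theta:=\sqrt{K/n}.$$

In particular, we may assume $q\ge200$ and $\theta\le1/5$. Note that $(2/3)^q\le n^{-4}$.

### 2.1. Definition and basic properties

Define

$$h(e):=\begin{cases}e^2/2,& e\le1,\\ e-1/2,& e>1.\end{cases}$$

Let $w_0$ satisfy $(3w_0)^{-q}=5K$, so $1/4\le w_0\le1/3$. Let $p(w):=(3w)^{-q}$ for $w\ge w_0$, and extend $p$ to $w<w_0$ by its tangent line at $w_0$. Then $p$ is positive, convex and decreasing, and $p(w)\le(3w)^{-q}$ for all $w>0$. Set

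$$\psi(w):=h(w-1)+p(w).$$

For an interior pair and $t>0$, let $w_1,\dots,w_n$ be the eigenvalues of $XS/t$. Our proximity function is

$$\Psi_t(X,S):=\sum_{i=1}^n\psi(w_i).$$

The function $\psi$ is convex, and $\psi'$ has Lipschitz constant at most $1+80q(q+1)K$. We use two standard facts about symmetric matrices [20, 21]. First, $W\mapsto\operatorname{tr}\psi(W)$ is convex with gradient $\psi'(W)$. Second, if $g$ has Lipschitz constant $\Lambda$ on an interval containing the spectra of $E$ and $E'$, then

$$\|g(E)-g(E')\|_F\le\Lambda\|E-E'\|_F. \tag{3}$$

**Lemma 1.** *Let $W$ be symmetric and let $(X,S)$ be an interior pair.*

*(a) If $\operatorname{tr}\psi(W)\le4K$ then every eigenvalue of $W$ exceeds $w_0$.*

*(b) If $\operatorname{tr}\psi(W)\le13K$ then $\|W-I\|\le14K$, and at most $2000K$ eigenvalues of $W-I$ exceed $1/8$ in absolute value.*

*(c) If $\Psi_t(X,S)\le K$ then $X\bullet S\le2nt$ and $\Psi_{t/(1+\theta)}(X,S)\le4K$.*

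PROOF. Part (a) holds because $p(w)\ge5K$ for $w\le w_0$. Part (b) holds because $h(e)\ge|e|-1/2$ for all $e$, and $h(e)\ge1/128$ for $|e|\ge1/8$.

For (c), we have $X\bullet S=t\sum_iw_i\le t(3n/2+K)\le 2nt$. The change in $t$ multiplies each $w_i$ by $1+\theta$, which decreases $p(w_i)$. The function $h$ is convex and satisfies $h(\lambda e)\le\lambda^2h(e)$ for $\lambda\ge1$. Therefore

$$h\big((1+\theta)(w-1)+\theta\big)\le2(1+\theta)^2h(w-1)+\theta^2.$$

Summing over the eigenvalues bounds the new value by $3K+n\theta^2=4K$. □

### 2.2. Primal and dual subproblems

For an invertible matrix $B$, let $\mathcal L_B$ be the span of the matrices $B^TA^iB$. Given an interior pair and $t>0$, we define two subproblems. Each is specified by a matrix $W$ and a subspace $\mathcal D$ of the symmetric matrices.

* **Dual subproblem.** Factor $X/t=RR^T$. Take $W=R^TSR$ and $\mathcal D=\mathcal L_R$. A direction $D\in\mathcal D$ replaces $S$ by $S+R^{-T}DR^{-1}$.
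* **Primal subproblem.** Factor $S/t=RR^T$. Take $W=R^TXR$ and $\mathcal D=\mathcal L_{R^{-T}}^\perp$. A direction $D\in\mathcal D$ replaces $X$ by $X+R^{-T}DR^{-1}$.

In both cases the linear constraints are preserved and $\operatorname{tr}\psi(W)=\Psi_t(X,S)$. If $\operatorname{tr}\psi(W+D)\le4K$, then the new pair is interior by Lemma 1(a), and its proximity is $\operatorname{tr}\psi(W+D)$. The subproblem is

$$\min_{D\in\mathcal D}\ F(D):=\operatorname{tr}\psi(W+D)+\frac1{2K}\|D\|_F^2. \tag{4}$$

Different choices of $R$ give orthogonally equivalent problems.

**Proposition 1.** *Assume $\Psi:=\Psi_t(X,S)$ satisfies $K/2\le\Psi\le4K$. Then at least one of the two subproblems has optimal value at most $\Psi-\beta K/18$.*

PROOF. By rescaling we may take $t=1$. Since an interior pair exists, there is an interior pair with $X^*S^*=I$, namely the point on the central path [2]. We compare the two moves toward this pair.

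*Step 1: scaling.* Choose $G$ so that $G^{-1}XG^{-T}=G^TSG=V$ is diagonal [17]. Its diagonal entries are $v_i=\sqrt{w_i}$, and $v_i\ge1/2$ by Lemma 1(a). Put $Z:=G^TS^*G$, so $Z^{-1}=G^{-1}X^*G^{-T}$.

Use $R=GV^{1/2}$ in the dual subproblem and $R=G^{-T}V^{1/2}$ in the primal subproblem. Both then have $W=V^2$. The moves to $S^*$ and to $X^*$ correspond to the feasible directions

$$D_1=V^{1/2}ZV^{1/2}-W,\qquad D_2=V^{1/2}Z^{-1}V^{1/2}-W.$$

Feasibility gives $(X-X^*)\bullet(S-S^*)=0$, which can be rewritten as

$$V\bullet(Z+Z^{-1}-2I)=\|V-I\|_F^2=:\sigma. \tag{5}$$

Let $\Psi_h:=\operatorname{tr}h(W-I)$ and $\Psi_p:=\operatorname{tr}p(W)$. We have $(v-1)^2\le2h(v^2-1)$ for $v\ge0$, so $\sigma\le2\Psi_h$.

*Step 2: truncation.* Define

$$Z_1:=\min(Z,2),\qquad Z_2:=\min(Z^{-1},2),\qquad \tilde W:=\min(W,2),$$

and let $Y_j:=V^{1/2}Z_jV^{1/2}$ for $j=1,2$. Then

$$W=\tilde W+P_0,\qquad W+D_j=Y_j+P_j,$$

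with $P_0,P_1,P_2\succeq0$. Since $\min(z,2)+\min(1/z,2)\ge2$ for $z>0$, we have $Z_1+Z_2\succeq2I$. Together with (5), this gives

$$\Gamma:=Y_1+Y_2-2V\succeq0,\qquad \operatorname{tr}\Gamma+\operatorname{tr}P_1+\operatorname{tr}P_2=\sigma. \tag{6}$$

For $z>0$ we have $(\min(z,2)-1)^2\le2(z+1/z-2)$. As $V\succeq I/2$, equation (5) implies $\|Z_j-I\|_F^2\le4\sigma$. Using $v_av_b\le(v_a^2+v_b^2)/2$ and $\|Z_j-I\|\le1$, we obtain

$$\|Y_j-V\|_F\le\|V(Z_j-I)\|_F\le\|V-I\|_F+\|Z_j-I\|_F\le3\sqrt\sigma.$$

Also $|v-\min(v^2,2)|\le\sqrt2\,|v-1|$ for $v\ge0$, so $\|V-\tilde W\|_F\le\sqrt{2\sigma}$. Hence

$$\|Y_j-\tilde W\|_F^2\le20\sigma\le40\Psi_h. \tag{7}$$

Finally, $\operatorname{tr}P_0\le\Psi_h\le4K$ and $\operatorname{tr}P_j\le\sigma\le 8K$. Since $D_j=(Y_j-\tilde W)+P_j-P_0$, it follows that

$$\|D_j\|_F\le\sqrt{160K}+12K\le25K. \tag{8}$$

*Step 3: the term $h$.* For symmetric $E$,

$$\operatorname{tr}h(E)=\min_{P\succeq0}\Big\{\tfrac12\|E-P\|_F^2+\operatorname{tr}P\Big\}.$$

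Indeed, completing the square shows that the minimizer is the positive part of $E-I$. In particular, $\Psi_h=\frac12\|\tilde W-I\|_F^2+\operatorname{tr}P_0$. Taking $E=W+\beta D_j-I$ and $P=(1-\beta)P_0+\beta P_j$, and using (7), we get

$$\operatorname{tr}h(W+\beta D_j-I)\le\Psi_h+\beta\Big[(\tilde W-I)\bullet(Y_j-\tilde W)+\operatorname{tr}P_j-\operatorname{tr}P_0\Big]+20\beta^2\Psi_h.$$

We have $(\tilde W-I)\bullet\Gamma\le\operatorname{tr}\Gamma$ because $\tilde W\preceq2I$. By (6), the sum of the two bracketed terms for $j=1,2$ is therefore at most

$$2(\tilde W-I)\bullet(V-\tilde W)+\sigma-2\operatorname{tr}P_0.$$

This expression is a sum over the eigenvalues $w=v^2$ of $W$. An eigenvalue $w>2$ contributes $1-w\le-h(w-1)$. An eigenvalue $w\le2$ contributes

$$-(v-1)^2(2v^2+2v-1)=-\frac{2(2v^2+2v-1)}{(v+1)^2}\,h(w-1)\le-\frac49\,h(w-1),$$

since the fraction increases with $v$ and $v\ge1/2$. As $40\beta\le1/9$, we conclude that

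$$\sum_{j=1}^2\operatorname{tr}h(W+\beta D_j-I)\le(2-\beta/3)\Psi_h. \tag{9}$$

*Step 4: the term $p$.* Let $E_j:=V^{-1/2}Z_jV^{-1/2}-I$. Then

$$-I\preceq E_j\preceq3I,\qquad E_1+E_2\succeq2V^{-1}-2I,$$

and

$$W+\beta D_j\succeq(1-\beta)W+\beta Y_j=V(I+\beta E_j)V.$$

The Lieb–Thirring inequality [20] states that $\operatorname{tr}(BAB)^q\le\operatorname{tr}(B^qA^qB^q)$ for $A,B\succeq0$ and $q\ge1$. By this inequality and the monotonicity of eigenvalues,

$$\operatorname{tr}p(W+\beta D_j)\le3^{-q}\operatorname{tr}\big(V^{-1}(I+\beta E_j)^{-1}V^{-1}\big)^q\le p(W)\bullet(I+\beta E_j)^{-q}.$$

Here $p(W)=(3W)^{-q}$ by Lemma 1(a). Taylor's theorem gives $(1+x)^{-q}\le1-qx+5q^2\beta^2$ for $-\beta\le x\le3\beta$. Since $q\beta=0.01$,

$$\sum_{j=1}^2\operatorname{tr}p(W+\beta D_j)\le\sum_{i=1}^np(w_i)\big[\,2-0.02(1/v_i-1)+0.001\,\big].$$

If $w_i\le1/2$, the bracket is at most $1.993\le2-\beta/3$. If $w_i>1/2$, the bracket is at most $3-\beta/3$, and $p(w_i)\le n^{-4}$. Hence

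$$\sum_{j=1}^2\operatorname{tr}p(W+\beta D_j)\le(2-\beta/3)\Psi_p+n^{-3}. \tag{10}$$

*Step 5: conclusion.* Adding (9) and (10) shows that for one value of $j$,

$$\operatorname{tr}\psi(W+\beta D_j)\le(1-\beta/6)\Psi+n^{-3}\le\Psi-\beta K/13.$$

By (8), $\|\beta D_j\|_F^2/(2K)\le\beta K/64$. Thus $F(\beta D_j)\le\Psi-\beta K/18$. □

## 3. Inexact Solutions to the Subproblems

Computing $\psi'(W+D)$ by a full eigendecomposition would cost as much as an interior point iteration. So would forming $W+D$ explicitly. In this section we avoid both.

### 3.1. Low rank corrections

Write

$$\psi(1+e)=e^2/2+\phi(e),\qquad\text{so that}\qquad \psi'(1+e)=e+\phi'(e).$$

On $[-1/2,1/2]$ we have $\phi(e)=p(1+e)$, so $|\phi|$ and $|\phi'|$ are at most $n^{-3}$ there. Both functions have Lipschitz constant at most $n^2$ on $[-n,n]$. Let $r:=2000K$.

**Lemma 2.** *Let $g$ be $\phi$ or $\phi'$, and let $0<\delta<1$. Let $E$ be symmetric with $\|E\|\le n$ and with at most $r$ eigenvalues exceeding $1/4$ in absolute value. With probability at least $1-\delta$, we can compute a matrix $Q$ with at most $r$ orthonormal columns and a symmetric matrix $M$ such that*

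$$\|g(E)-QMQ^T\|_F\le n^{-2}.$$

*The computation uses $O(\log(n/\delta))$ products of $E$ with $n\times r$ matrices and $O(n^2\log(n/\delta))$ further operations.*

PROOF. Let $\Omega$ be an $n\times r$ standard Gaussian matrix. Let $Q$ be an orthonormal basis for the columns of $E^\ell\Omega$, where $\ell$ is chosen below, and put $\Pi=QQ^T$.

Let the columns $u_1,\dots,u_r$ of $U$ be orthonormal eigenvectors of $E$ whose eigenvalues $e_i$ are largest in absolute value. The matrix $\Omega_1=U^T\Omega$ is a square Gaussian matrix. With probability at least $1-\delta/2$, each of its rows has distance at least $\delta/(2r)$ from the span of the others. In that case $\|\Omega_1^{-1}\|\le2r^{3/2}/\delta$. By Markov's inequality, $\|\Omega\|^2\le2nr/\delta$ with probability at least $1-\delta/2$. Assume both events occur.

The $i$th column of $\Omega\Omega_1^{-1}$ is $u_i+u_i'$, where $u_i'$ is orthogonal to the columns of $U$ and has norm at most $(n/\delta)^{O(1)}$. If $|e_i|>1/2$, then the range of $\Pi$ contains $u_i+e_i^{-\ell}E^\ell u_i'$, and the second term has norm at most $2^{-\ell}\|u_i'\|$. We choose $\ell=O(\log(n/\delta))$ so that this norm is at most $n^{-7}$.

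Let $P$ be the orthogonal projector onto the eigenvectors with $|e_i|>1/2$. We have shown that $\|(I-\Pi)P\|\le n^{-6.5}$. The range of $\Pi$ is the orthogonal sum of $\operatorname{range}(\Pi P)$ and $\operatorname{range}(\Pi)\cap\ker P$. Replace the first summand by $\operatorname{range}(P)$, and let $\Pi'$ be the orthogonal projector onto the result. The two summands exchanged have the same dimension, and

$$\|\Pi-\Pi'\|=\|(I-\Pi)P\|\le n^{-6.5}.$$

The matrices $E$ and $\Pi'E\Pi'$ agree on $\operatorname{range}(P)$. Both leave $\ker P$ invariant and have norm at most $1/2$ on it. Therefore $\|g(E)-g(\Pi'E\Pi')\|_F\le2n^{-2.5}$. By (3),

$$\|g(\Pi'E\Pi')-g(\Pi E\Pi)\|_F\le n^2\cdot2n^{1.5}\cdot n^{-6.5}=2n^{-3}.$$

Moreover, $g(\Pi E\Pi)=Q\,g(Q^TEQ)\,Q^T+g(0)(I-\Pi)$, and the last term has Frobenius norm at most $n^{-2.5}$.

It remains to approximate $g(Q^TEQ)$. Each rotation of the classical Jacobi method costs $O(r^2)$ operations and multiplies the squared off-diagonal norm by at most $1-1/r^2$ [22]. After $O(r^2\log n)$ rotations that norm is at most $n^{-5}$. Applying $g$ to the diagonal and rotating back gives $M$, with error at most $n^{-3}$ by (3). The errors sum to less than $n^{-2}$.

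Since $r=O(\sqrt n)$, the Jacobi method costs $O(n^2\log n)$ operations and the orthonormalization costs $O(n^2)$. □

For an explicit matrix $W$ with $\operatorname{tr}\psi(W)\le13K$, we have

$$\operatorname{tr}\psi(W)=\tfrac12\|W-I\|_F^2+\operatorname{tr}\phi(W-I).$$

By Lemma 1(b), one application of Lemma 2 thus gives an *estimate* of $\operatorname{tr}\psi(W)$ with error at most $1/n$.

### 3.2. Implicit matrices

In each subproblem, $\mathcal D$ is $\mathcal L_B$ or $\mathcal L_B^\perp$ for a known matrix $B$. We represent a symmetric matrix $Y$ by a triple $(Y_0,a,z)$, where $Y_0$ is an explicit matrix and

$$Y=Y_0+B^T(\mathbf A^Tz)B,\qquad a=\mathbf A(BY_0B^T).$$

**Lemma 3.** *Triples for $W$ and $I$ can be set up in $O(N^2+m^\omega+n^\omega)$ operations. After that, each of the following costs $O(T(K)+N+m^2)$ operations:*

1. *forming a linear combination of two represented matrices;*
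2. *projecting a represented matrix orthogonally onto $\mathcal D$;*
3. *multiplying a represented matrix by an $n\times r$ matrix;*
4. *forming a triple for $QMQ^T$, where $Q$ has at most $r$ columns.*

*A represented matrix can be made explicit in $O(N+n^\omega)$ operations.*

PROOF. The Cholesky factor $R$, its inverse, $W$ and $BB^T$ cost $O(n^\omega)$ operations. The triples for $W$ and $I$, with $z=0$, cost $O(N+n^\omega)$. The Gram matrix of the $B^TA^iB$ has entries

$$H_{ij}=\operatorname{tr}(A^iBB^TA^jBB^T).$$

Summing over pairs of nonzero entries forms $H$ in $O(N^2)$ operations. It is positive definite, and we invert it in $O(m^\omega)$ operations.

Linear combinations are taken componentwise. The projection of $Y$ onto $\mathcal L_B$ has the triple $(0,0,z+H^{-1}a)$. Its projection onto $\mathcal L_B^\perp$ has the triple $(Y_0,a,-H^{-1}a)$. To multiply by $Y$, we form $\mathbf A^Tz$ and apply the factors one at a time. For the fourth operation, we form $QMQ^T$ and $(BQ)M(BQ)^T$ explicitly and apply $\mathbf A$ to the latter. The last statement is immediate. □

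### 3.3. An accelerated method

**Proposition 2.** *Assume $\operatorname{tr}\psi(W)\le4K$ in either subproblem, and let $F^*$ be its optimal value. We can compute $D\in\mathcal D$ with*

$$F(D)\le F^*+\beta K/36$$

*using $\tilde O(K)$ calls to Lemma 2 and $\tilde O(K)$ other operations from Lemma 3, provided that all the calls succeed.*

PROOF. On $\mathcal D$, the function $F$ is strongly convex with modulus $\mu=1/K$. By (3), its gradient has Lipschitz constant at most $L=100q^2K$. Let $D^*$ be the minimizer and let $\tau=\sqrt{\mu/L}=1/(10qK)$.

Start with $D=\tilde D=0$ and repeat the step

$$\bar D=\frac{D+\tau\tilde D}{1+\tau},\qquad D^+=\bar D-\frac1LG,\qquad \tilde D^+=(1-\tau)\tilde D+\tau\bar D-\frac\tau\mu G.$$

Here $G\in\mathcal D$ approximates $\nabla F(\bar D)$. With $E=W+\bar D-I$, the exact gradient is the projection of $E+\phi'(E)+\mu\bar D$ onto $\mathcal D$. We obtain $G$ by replacing $\phi'(E)$ with the output of Lemma 2. Whenever that lemma applies, the error in $G$ is at most $\eta:=n^{-2}$.

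Define

$$\mathcal E:=F(D)-F^*+\frac\mu2\|\tilde D-D^*\|_F^2.$$

Initially $\mathcal E\le2(F(0)-F^*)\le8K$. We show by induction that after $j$ steps

$$\mathcal E\le8K(1-\tau)^j+\eta/\tau\le9K. \tag{11}$$

First we check that Lemma 2 applies. If $\mathcal E\le9K$, then both $D$ and $\tilde D$ lie within $\sqrt{18}\,K$ of $D^*$. Hence $\|\bar D-D\|_F\le9K\tau\le1/8$. Also $\operatorname{tr}\psi(W+D)\le F^*+9K\le13K$. By Lemma 1(b) and Weyl's inequality, $E$ satisfies the hypotheses of Lemma 2.

Next, consider a step with the exact gradient $G$, as in [18]. Smoothness gives $F(D^+)\le F(\bar D)-\|G\|_F^2/(2L)$. Expanding the square and using $\tau(\tilde D-\bar D)=\bar D-D$ gives

$$\begin{aligned}\frac\mu2\|\tilde D^+-D^*\|_F^2\le{}&(1-\tau)\Big[\frac\mu2\|\tilde D-D^*\|_F^2+G\bullet(D-\bar D)\Big]\\&+\tau\Big[\frac\mu2\|\bar D-D^*\|_F^2+G\bullet(D^*-\bar D)\Big]+\frac{\|G\|_F^2}{2L}.\end{aligned}$$

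Adding these two inequalities and using strong convexity yields $\mathcal E^+\le(1-\tau)\mathcal E$.

An error of norm $\eta$ in $G$ moves $D^+$ by at most $\eta/L$ and $\tilde D^+$ by at most $\tau\eta/\mu$. At the exact iterates we have $\|\nabla F(D^+)\|_F\le\sqrt{18KL}$ and $\|\tilde D^+-D^*\|_F\le\sqrt{18K/\mu}$. The error therefore increases $\mathcal E^+$ by at most

$$2\eta\sqrt{18K/L}+\eta^2/L\le\eta.$$

This proves (11). After $\lceil\tau^{-1}\ln(600/\beta)\rceil=\tilde O(K)$ steps, both terms in (11) are at most $\beta K/75$, and the result follows. □

## 4. The Algorithm

Call an interior pair *well centered* for $t_0>0$ if

$$\|X^{1/2}SX^{1/2}/t_0-I\|_F\le1/2.$$

Such a pair has $\Psi_{t_0}(X,S)\le1/8+n^{-3}\le K$.

> **Long step algorithm**
>
> Start from a pair that is well centered for $t=t_0$.
>
> While $t>\epsilon t_0/2$:
>
> 1. Replace $t$ by $t/(1+\theta)$.
> 2. While the estimate of $\Psi_t(X,S)$ exceeds $3K/4$, perform a *round*:
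>    * Solve both subproblems using Proposition 2.
>    * Estimate $\operatorname{tr}\psi(W+D)$ for each solution $D$.
>    * Make the move with the smaller estimate.

**Theorem 4.** *Assume the $A^i$ are linearly independent with $N$ nonzero entries in total, and that a pair well centered for $t_0$ is given. Let $1\le K\le\sqrt n$ be an integer and let $0<\epsilon<1/2$. With probability at least $1-1/n$, the long step algorithm returns an interior pair with $X\bullet S\le\epsilon nt_0$. It performs $\tilde O(\sqrt{n/K}\log(1/\epsilon))$ rounds, and its number of operations is*

$$\tilde O\left(\sqrt{\frac nK}\,\Big[N^2+m^\omega+n^\omega+K\big(T(K)+N+m^2\big)\Big]\log\frac1\epsilon\right). \tag{25}$$

PROOF. Suppose that every call to Lemma 2 succeeds. We claim that $\Psi_t\le K$ at the start of each outer iteration. This holds initially. If it holds at the start of an iteration, then $\Psi_t\le4K$ after Step 1, by Lemma 1(c).

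The estimates have error at most $1/n$, so a round is performed only when $\Psi_t\ge K/2$. Both computed directions satisfy $\operatorname{tr}\psi(W+D)\le F(D)\le13K$, so their estimates are valid. By Propositions 1 and 2, one of them satisfies

$$\operatorname{tr}\psi(W+D)\le\Psi_t-\beta K/36.$$

The chosen move therefore reduces $\Psi_t$ by at least $\beta K/36-2/n\ge\beta K/40$. In particular, the new pair is interior. Step 2 ends after at most $160/\beta=O(\log n)$ rounds, with $\Psi_t\le3K/4+1/n\le K$. This proves the claim.

There are $O(\theta^{-1}\log(1/\epsilon))$ outer iterations. At termination, Lemma 1(c) gives $X\bullet S\le2nt\le\epsilon nt_0$. The cost of a round follows from Lemmas 2 and 3 and Proposition 2.

The number of calls to Lemma 2 is at most some $J=\tilde O(\sqrt{nK}\log(1/\epsilon))$. We use fresh random matrices in each call and take $\delta=1/(nJ)$. Then all calls succeed with probability at least $1-1/n$. To bound the cost in the event of failure, we stop the algorithm when the stated operation count is reached. □

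**Corollary 5.** *Under the assumptions of Theorem 4, suppose also that $N=O(n)$. For a suitable $K$, the number of operations is*

$$\tilde O\big(n^{\omega+1/(2\omega-2)}\log(1/\epsilon)\big).$$

*This is $\tilde O(n^{3.25}\log(1/\epsilon))$ with classical matrix multiplication. With fast square and rectangular matrix multiplication, the number of operations is $\tilde O(n^{2.7}\log(1/\epsilon))$.*

PROOF. Since $m\le N$, the bracket in the operation count of Theorem 4 is $O(n^\omega+K\,T(K))$. Partitioning into $K\times K$ blocks gives $T(K)=O(n^2K^{\omega-2})$. Take $K=\lfloor n^{(\omega-2)/(\omega-1)}\rfloor$, which is at most $\sqrt n$. Then $K\,T(K)=O(n^\omega)$ and $\sqrt{n/K}=O(n^{1/(2\omega-2)})$. This proves the first two bounds.

For the last bound, we use the results of [9] that we may take $\omega=2.372$ and $T(n^{0.32})=n^{2+o(1)}$. The exponent of $T(n^x)$ is a convex function of $x$ [23]. For $K=\lfloor n^{0.35}\rfloor$, this exponent is therefore at most

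$$2+0.372\cdot\frac{0.03}{0.68}<2.017.$$

Thus $K\,T(K)=O(n^{2.372})$, and the total exponent is $2.372+0.325<2.7$. □

## 5. The MaxCut, Max2Sat and Max3Sat Problems

The repair procedure in [8] relies on the feasibility of the identity matrix for MaxCut. The same property gives us a starting point.

**Lemma 6.** *Assume $C\ne0$, that $I$ is feasible in (1), and that $I=\mathbf A^T\bar y$ for some $\bar y$. Let $t_0=2\|C\|_F$. Then $X=I$, $y=t_0\bar y$ and $S=t_0I-C$ give a pair that is well centered for $t_0$.*

PROOF. The pair is feasible and $\|S/t_0-I\|_F=1/2$. □

From this starting point, running the algorithm with $\epsilon/(2n)$ in place of $\epsilon$ gives a duality gap of at most $\epsilon\|C\|_F$.

### 5.1. MaxCut

The relaxation of MaxCut is

$$\max\ C\bullet X\quad\text{subject to}\quad X_{ii}=1\ \ (i=1,\dots,n),\quad X\succeq0, \tag{12}$$

where $C$ is one quarter of the Laplacian of the graph. Let $Z^*_{SDP}$ be its optimal value and let $Z^*_{mc}$ be the weight of a maximum cut.

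**Theorem 7.** *Let $C$ be any nonzero symmetric matrix and let $0<\epsilon<1/2$. With probability at least $1-1/n$, we can compute strictly feasible solutions to (12) and its dual with duality gap at most $\epsilon\|C\|_F$. This takes $\tilde O(n^{2.7}\log(1/\epsilon))$ operations, or $\tilde O(n^{3.25}\log(1/\epsilon))$ operations with classical matrix multiplication.*

*If $C$ comes from a graph with nonnegative edge weights, then the computed matrix satisfies $C\bullet X\ge(1-\epsilon)Z^*_{SDP}$. Hyperplane rounding of this matrix gives a cut of expected weight at least $0.878(1-\epsilon)Z^*_{mc}$.*

PROOF. We have $m=N=n$, and Lemma 6 applies with $\bar y$ equal to the vector of ones. The first statement follows from Corollary 5.

With nonnegative weights we have $C\succeq0$, so $\|C\|_F\le C\bullet I\le Z^*_{SDP}$. This gives the relative error bound. Hyperplane rounding of any feasible $X$ gives expected weight at least $0.878\,C\bullet X$ [1], and $Z^*_{SDP}\ge Z^*_{mc}$. □

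### 5.2. Max2Sat and Max3Sat

Consider $\nu$ Boolean variables and $\kappa$ clauses with positive weights. Each clause involves at most three distinct variables, and we identify a clause $c$ with its set of variables.

The basic relaxation [24] has a matrix $\Gamma\succeq0$ indexed by $0,1,\dots,\nu$. It also has a scalar $\lambda_{c,a}\ge0$ for each clause $c$ and each assignment $a\in\{\pm1\}^c$. With the convention $a_0=1$, the constraints are

$$\Gamma_{ii}=1,\qquad 2^{-|c|}\sum_a\lambda_{c,a}=1,\qquad 2^{-|c|}\sum_a\lambda_{c,a}a_ia_j=\Gamma_{ij}\quad(i<j\text{ in }c\cup\{0\}).$$

Thus $2^{-|c|}\lambda_{c,\cdot}$ is a probability distribution on assignments. The objective is the weighted sum of the probabilities that the clauses are satisfied. These constraints imply the clause-by-clause inequalities used in the rounding procedures of [25, 26].

**Theorem 8.** *Let $0<\epsilon<1/2$. With probability at least $1-1/(\nu+\kappa)$, a feasible solution to the basic relaxation with value at least $1-\epsilon$ times its optimal value can be computed in $\tilde O((\nu+\kappa)^{2.7}\log(1/\epsilon))$ operations. With classical matrix multiplication the exponent is $3.25$.*

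PROOF. Let $X$ have $\Gamma$ as its leading block and the $\lambda_{c,a}$ as its remaining diagonal entries. The other entries do not appear in the constraints or the objective, so this is an equivalent problem of the form (1). It has order $n=\Theta(\nu+\kappa)$, with $n\ge\nu+\kappa$ and $N=O(n)$.

The constraints are linearly independent, because the functions $1$ and $a_ia_j$ are linearly independent on each clause. The identity matrix is feasible. It also lies in the span of the constraint matrices, since the first two families of constraints fix the trace.

The objective matrix is diagonal and nonnegative, so $\|C\|_F\le C\bullet I$, which is at most the optimal value. The result follows from Lemma 6 and Corollary 5. □

## 6. Conclusions

The relaxation of MaxCut can be solved to high accuracy with polynomially fewer dense factorizations than the $\sqrt n$ used by interior point methods, and the saving carries over to the total operation count. The same holds for every SDP with $O(n)$ nonzero constraint entries and a well-centered starting point. Inexact, low-dimensional eigenvalue computations are used only to choose directions. The primal and dual iterates remain feasible, so the rounding guarantees lose only the duality gap.

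Our bounds are worst-case operation counts in real arithmetic. The constants are large, and we make no claim about practical performance. We have also not reached the cost $n^\omega$ of a single factorization. The $\tilde O(K)$ steps in Proposition 2 arise because the subproblems have curvature between $1/K$ and $\tilde O(K)$. A method that solved them in $\tilde O(\sqrt K)$ steps of the same cost would lower the exponent further.

## References

[1] M. X. Goemans, D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, Journal of the ACM 42 (1995) 1115–1145.

[2] Y. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

[3] C. Helmberg, F. Rendl, R. J. Vanderbei, H. Wolkowicz, An interior-point method for semidefinite programming, SIAM Journal on Optimization 6 (1996) 342–361.

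[4] S. J. Benson, Y. Ye, X. Zhang, Solving large-scale sparse semidefinite programs for combinatorial optimization, SIAM Journal on Optimization 10 (2000) 443–461.

[5] C. Helmberg, F. Rendl, A spectral bundle method for semidefinite programming, SIAM Journal on Optimization 10 (2000) 673–696.

[6] G. Iyengar, D. J. Phillips, C. Stein, Approximating semidefinite packing programs, SIAM Journal on Optimization 21 (2011) 231–268.

[7] S. Arora, S. Kale, A combinatorial, primal-dual approach to semidefinite programs, Journal of the ACM 63 (2016).

[8] T. Lee, J. E. Mitchell, Approximation algorithms from inexact solutions to semidefinite programming relaxations of combinatorial optimization problems.

[9] V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou, New bounds for matrix multiplication: from alpha to omega, in: Proceedings of SODA, 2024.

[10] M. B. Cohen, Y. T. Lee, Z. Song, Solving linear programs in the current matrix multiplication time, Journal of the ACM 68 (2021).

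[11] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, Z. Song, A faster interior point method for semidefinite programming, in: Proceedings of FOCS, 2020.

[12] B. Huang, S. Jiang, Z. Song, R. Tao, R. Zhang, Solving SDP faster: a robust IPM framework and efficient implementation, in: Proceedings of FOCS, 2022.

[13] S. Jiang, B. Natura, O. Weinstein, A faster interior-point method for sum-of-squares optimization, in: Proceedings of ICALP, 2022.

[14] H. Jiang, Y. T. Lee, Z. Song, S. C. Wong, An improved cutting plane method for convex optimization, convex-concave games, and its applications, in: Proceedings of STOC, 2020.

[15] J. Peng, C. Roos, T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, Mathematical Programming 93 (2002) 129–171.

[16] Y. Nesterov, A. Nemirovskii, Acceleration and parallelization of the path-following interior point method for a linearly constrained convex quadratic problem, SIAM Journal on Optimization 1 (1991) 548–564.

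[17] Y. Nesterov, M. J. Todd, Self-scaled barriers and interior-point methods for convex programming, Mathematics of Operations Research 22 (1997) 1–42.

[18] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[19] N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Review 53 (2011) 217–288.

[20] R. Bhatia, Matrix Analysis, Springer, New York, 1997.

[21] A. S. Lewis, Convex analysis on the Hermitian matrices, SIAM Journal on Optimization 6 (1996) 164–177.

[22] G. H. Golub, C. F. Van Loan, Matrix Computations, 4th ed., Johns Hopkins University Press, Baltimore, 2013.

[23] G. Lotti, F. Romani, On the asymptotic complexity of rectangular matrix multiplication, Theoretical Computer Science 23 (1983) 171–185.

[24] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, in: Proceedings of STOC, 2008.

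[25] M. Lewin, D. Livnat, U. Zwick, Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems, in: Proceedings of IPCO, 2002, pp. 67–82.

[26] H. Karloff, U. Zwick, A 7/8-approximation algorithm for MAX 3SAT?, in: Proceedings of FOCS, 1997, pp. 406–415.
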